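\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\tr}{trace}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{\sc Assumption}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cH{\mathcal{H}}
\def\cM{\mathcal{M}}
\def\cG{\mathcal{G}}
\def\cX{\mathcal{X}}
\def\cE{\mathcal{E}}
\def\cU{\mathcal{U}}
\def\cO{\mathcal{O}}
\def\cF{\mathcal{F}}
\def\cP{\mathcal{P}}
\def\id{\mathrm{id}}
\def\op{\mathrm{op}}
\def\hpi{\widehat{\pi}}
\def\hu{\widehat{u}}
\def\hA{\widehat{A}}
\def\RX{R^{\langle X\rangle}}
\def\one{\mathbf{1}}
\def\bc{\mathbf{c}}

\title{Minimax Rates for Measure-Indexed Kernel In-Context Learning\\ With and Without Test Data}
\author{Claude}
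\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measure-indexed kernel ridge regression (MI-KRR) learns an in-context predictor from $B$ tasks, each supplying $n$ context observations and $T$ test observations. Shang, Hu, Yang and Li proved that its squared error is of order $(BT)^{-2\gamma/(2\gamma+1)}$ when the kernel has smoothness $\gamma$ and $T$ is small enough relative to $B$ and $n$. We show that the optimal rate depends on $T$ only through a logarithmic factor. For Gaussian errors, in the worst case over product kernels, and on an explicit polynomial range of $(n,B)$, the minimax risk is
\[
(BT_*)^{-2\gamma/(2\gamma+1)},\qquad T_*=\min\{n,\max\{T,\,n/\log B\}\},
\]
up to constants, for every $T\ge0$. When $T\ge n/\log B$, a sharper analysis shows that MI-KRR attains this rate. Otherwise it is attained by a new ridge estimator that uses no test data and is polynomially faster than the earlier rate when $T$ is polynomially smaller than $n$. For general kernels, we remove the entropy condition from the convergence theorem for MI-KRR and prove asymptotic normality under weaker conditions. The lower bound comes from a perturbed latent Gaussian model.
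\end{abstract}

\section{Introduction}
A predictor performs in-context learning (ICL) when it is trained on many tasks and then handles a new task by reading labelled examples, with its parameters held fixed \citep{brown}. If tasks are drawn from a prior, the ideal predictor is the posterior mean \citep{xie}, and training amounts to estimating this functional. Rates for transformers were obtained by \citet{ching}, and measure-valued representations of the context were studied by \citet{liu} and \citet{kawata}. \citet{shyl}, henceforth SHYL, placed the functional in a reproducing kernel Hilbert space (RKHS) whose arguments are a probability measure and a query point, and estimated it by measure-indexed kernel ridge regression (MI-KRR). Suppose there are $B$ tasks with $n$ context and $T$ test observations each, and that the kernel eigenvalues decay like $j^{-2\gamma}$. Under an entropy bound and bounded eigenfunctions, their Theorem 2 and Lemma 2 give squared error $O_\P((BT)^{-2\gamma/(2\gamma+1)})$ provided that
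\begin{equation}\label{eq:old}
T=o\big(B^{(2\gamma-1)^2/(6\gamma-1)}\big),\qquad T=O\big(n^{2\beta/(2\beta+1)}\big),
\end{equation}
where $\beta$ is the smoothness of the individual tasks.

This result leaves two questions open. The first is how many test observations are useful. The second restriction in \eqref{eq:old} excludes $T\asymp n$ for every finite $\beta$, and no lower bound for heterogeneous tasks shows whether either restriction is needed. The second question is whether test observations are needed at all. Under \eqref{eq:old} almost all of the data lie in the contexts, yet MI-KRR uses the contexts only as inputs. SHYL's optimality statement rests on counting the $BT$ test responses, and does not rule out an estimator that also learns from the context responses.

We answer both questions for product kernels. Theorem \ref{thm:rate} shows that MI-KRR has effective sample size $B\min\{n,T\}$. Theorem \ref{thm:stein} shows that, with Gaussian errors, a new estimator has effective sample size $Bn/\log B$ even when $T=0$. Our main result, Theorem \ref{thm:minimax}, shows that the better of the two is minimax up to constants. Thus a context observation is worth $1/\log B$ of a test observation, and test observations beyond the first $n$ do not improve the rate. For instance, let $\beta=\gamma=1$ and $B=n$. The earlier rate is $B^{-2/3}$ for $T=1$, and is never better than $B^{-4/5}$ under \eqref{eq:old}. We obtain $B^{-4/3}$ for $T=n$ and $B^{-4/3}(\log B)^{2/3}$ for $T=0$, and neither can be improved. For general kernels, Theorem \ref{thm:rate} contains SHYL's convergence theorem, and Theorem \ref{thm:clt} extends their central limit theorem in the balanced case.

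Several ingredients come from earlier work. Product kernels on pairs of a distribution and a point were used by \citet{blanchard}, and saturation in the number of observations per unit is familiar from functional data \citep{caiyuan}. Our upper bounds use the operator method of \citet{caponnetto} and the least squares analysis of \citet{cohen}. The new estimator builds on the unbiased risk estimate of \citet{stein}. Minimizing that estimate is equivalent to score matching \citep{hyvarinen}, for which rates were obtained by \citet{sriperumbudur} and \citet{ghosh}. Those analyses differentiate the fitted function, whereas our kernel need not even be continuous. Finite-difference risk estimates appear in \citet{ramani}. We use a randomized form of the differentiation formula of \citet{boas}, whose bias is negligible and whose variance costs one logarithm. Perturbations of a Gaussian prior were used for lower bounds by \citet{kim} and \citet{polyanskiy}, and a logarithmic gap between denoising error and Hellinger distance is known in empirical Bayes theory \citep{chenwu}.

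Section \ref{sec:model} describes the model and the two estimators. Section \ref{sec:asym} states the results and ends with the example behind the lower bound. All proofs are in Section \ref{sec:proofs}.

\section{In-Context Learning with Measure-Indexed Kernels}\label{sec:model}
We use the model of SHYL. The feature space $\cX$ carries a known probability measure $\mu$ and an RKHS $\cH_X$ with kernel $\RX$. Latent functions $f_1,\ldots,f_B$ are drawn i.i.d.\ from an unknown prior $F$ on $\cH_X$, and task $b$ produces
\[
Y_i^b=f_b(X_i^b)+\varepsilon_i^b,\qquad i=1,\ldots,n_b+N_b.
\]
The features are i.i.d.\ from $\mu$, and the errors are i.i.d.\ with mean zero and variance $\sigma^2\in(0,\infty)$. Latent functions, features and errors are independent. The first $n_b$ pairs form the context $D^b$, with empirical measure $\hpi^b$, and the other $N_b$ pairs are test data. Put $N=\sum_bN_b$ and $\bar N=\max_bN_b$. The design is \emph{balanced} if $n_b=n$ and $N_b=T$ for all $b$. Whenever MI-KRR is discussed, every $N_b$ is positive.

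\begin{assumption}\label{A1}
$C_X=\sup_x\RX(x,x)<\infty$ and $\E\|f_1\|_{\cH_X}^2<\infty$.
\end{assumption}
These are the first two assumptions of SHYL. They give $\E[(Y_i^b)^2\mid X_i^b]\le s^2$, where
\[
s^2=\sigma^2+C_X\E\|f_1\|_{\cH_X}^2.
\]

Let $H_b=\E[f_b\mid D^b]$ and $\Delta_b=f_b-H_b$. The target is a function $M_*$ such that $M_*(\hpi^b,\cdot)=H_b$ almost surely for every $b$. In a balanced design it exists by exchangeability (SHYL, Lemma 1). For unequal $n_b$ we assume, as they do, that one function serves all tasks.

\subsection{General and Product Kernels}
Let $\cP$ be the set of probability measures on $\cX\times\mathbb{R}$ whose response has a finite second moment. Let $\cM$ be an RKHS on $\cP\times\cX$ with a bounded kernel $R$. All kernels are measurable and all Hilbert spaces are separable. We do not assume $M_*\in\cM$ unless this is stated. Our sharpest results concern the following kernels.

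\begin{assumption}\label{A2}
$R((\pi,x),(\pi',x'))=G(\pi,\pi')\RX(x,x')$ for a bounded kernel $G$ on $\cP$, with RKHS $\cG$. Moreover $\RX(x,x')=\sum_{k\ge1}e_k(x)e_k(x')/\eta_k$, where the $e_k$ are orthonormal in $L^2(\mu)$, $C_e=\sup_k\|e_k\|_\infty<\infty$, and $\eta_k\asymp k^{2\beta}$ is nondecreasing with $\beta>1/2$.
\end{assumption}
The product form means that the operator-valued kernel of SHYL is a scalar multiple of the identity, which is the form of their explicit construction. The expansion of $\RX$ is the one used in their Lemma 2. Under Assumption \ref{A2}, the elements of $\cM$ are the sums $M(\pi,x)=\sum_kg_k(\pi)e_k(x)$ with $\|M\|_\cM^2=\sum_k\eta_k\|g_k\|_\cG^2<\infty$. We write $f_{bk},H_{bk},\Delta_{bk}$ for the coefficients of $f_b,H_b,\Delta_b$ along $e_k$.

\subsection{Ridge Regression With and Without Test Data}
With $W_{bi}=(\hpi^b,X^b_{n_b+i})$, the MI-KRR estimator is
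\[
\widehat M=\argmin_{M\in\cM}\Big\{\frac1N\sum_{b=1}^B\sum_{i=1}^{N_b}\big(Y^b_{n_b+i}-M(W_{bi})\big)^2+\lambda\|M\|_\cM^2\Big\}.
\]
Our second estimator requires Assumption \ref{A2} and the following.
\begin{assumption}\label{A3}
The design is balanced with $n,B\ge2$, and the errors are $N(0,\sigma^2)$ with $\sigma$ known.
\end{assumption}

We first estimate the leading coefficients of each task from its context. Let
\[
p=\big\lfloor n/\{20(2\beta+1)C_e^2\log n\}\big\rfloor,\qquad \mathbf E_b=\big(e_k(X_i^b)\big)_{i\le n,\,k\le p}.
\]
If $n^{-1}\mathbf E_b^\top\mathbf E_b\succeq\frac12\mathbf I$, let $\bc_{bk}\in\mathbb R^n$ be column $k$ of $\mathbf E_b(\mathbf E_b^\top\mathbf E_b)^{-1}$. Otherwise let $\bc_{bk}=0$. In both cases $|\bc_{bk}|^2\le2/n$. Put $S_{bk}=\bc_{bk}^\top\mathbf Y^b$, where $\mathbf Y^b$ is the vector of context responses.

Regressing $S_{bk}$ on $\hpi^b$ would only reproduce $S_{bk}$, which is itself a function of the context. We correct for this using a shifted copy of the context. Let $L=\sqrt{2\log B}$, and draw i.i.d.\ integers $J_1,\ldots,J_B$, independent of the data, where
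\begin{equation}\label{eq:J}
\P(J_b=j)=\frac{4}{\pi^2(2j+1)^2},\qquad t_j=\frac{(2j+1)\pi}{2L},\qquad j\in\mathbb Z.
\end{equation}
In \eqref{eq:J} and in the proof of Lemma \ref{lem:boas}, $\pi$ is the usual constant. Let $\hpi^{b,k}$ be the empirical measure of the context after $\mathbf Y^b$ is replaced by $\mathbf Y^b+\sigma t_{J_b}\bc_{bk}/|\bc_{bk}|$, with no shift if $\bc_{bk}=0$. The \emph{Stein MI-KRR} estimator is $\widetilde M(\pi,x)=\sum_{k\le p}\widetilde g_k(\pi)e_k(x)$, where
\begin{equation}\label{eq:stein}
\widetilde g_k=\argmin_{g\in\cG}\Big\{\frac1B\sum_{b=1}^B\Big[\big(S_{bk}-g(\hpi^b)\big)^2+2L\sigma|\bc_{bk}|(-1)^{J_b}g(\hpi^{b,k})\Big]+\lambda\eta_k\|g\|_\cG^2\Big\}.
\end{equation}
The objective is a strongly convex quadratic, and its minimizer lies in the span of $2B$ kernel sections. Like $\widehat M$, the estimator $\widetilde M$ is applied to a new task without refitting.

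\section{Asymptotic Properties and Optimality}\label{sec:asym}
We first introduce the spectral quantities in which the bounds are expressed.

\subsection{Spectral Quantities}\label{sec:spectral}
Let $\nu$ be the mixture of the laws of the $\hpi^b$ with weights $N_b/N$. In a balanced design, including $T=0$, it is the law of $\hpi^1$. For a prompt $W\sim\nu\otimes\mu$, put $V(M,M')=\E[M(W)M'(W)]$ and $V(M)=V(M,M)$. Then $V(M-M_*)$ is the excess prediction risk of $M$ on a new task. Following SHYL, equip $\cM$ with
\[
\langle M,M'\rangle=V(M,M')+\lambda\langle M,M'\rangle_\cM.
\]
Let $\|\cdot\|$ be the associated norm, let $K_w$ satisfy $\langle M,K_w\rangle=M(w)$, and define $P_\lambda$ by $\langle P_\lambda M,M'\rangle=\lambda\langle M,M'\rangle_\cM$. Let $\cM_1$ be the orthogonal complement of $\{M:V(M)=0\}$. It has a basis $(\varphi_j)$ with $V(\varphi_j,\varphi_l)=\delta_{jl}$ and $\langle\varphi_j,\varphi_l\rangle_\cM=\rho_j\delta_{jl}$. Put $h^{-1}=\sum_j(1+\lambda\rho_j)^{-1}$.

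Throughout, $Q$ denotes any positive number such that
\[
\|K_W\|^2\le Q\quad\text{almost surely.}
\]
One can always take $Q=\sup_wR(w,w)/\lambda$. If $\sup_j\|\varphi_j\|_\infty\le C_\varphi$, as SHYL assume, one can take $Q=C_\varphi^2/h$ (their Lemma 4).

Under Assumption \ref{A2}, put $\|g\|_t^2=\int g^2d\nu+t\|g\|_\cG^2$ for $g\in\cG$ and $t>0$. Let $\kappa_{t,\pi}$ represent evaluation at $\pi$ in this norm, and define
\[
\ell(t)=\esssup_{\pi\sim\nu}\|\kappa_{t,\pi}\|_t^2=\esssup_{\pi\sim\nu}\,\sup_{g\ne0}\frac{g(\pi)^2}{\|g\|_t^2},\qquad q(\lambda)=\sum_{k\ge1}\ell(\lambda\eta_k).
\]
Since $\|\sum_kg_ke_k\|^2=\sum_k\|g_k\|^2_{\lambda\eta_k}$, we have
\begin{equation}\label{eq:Kprod}
K_{(\pi,x)}=\sum_ke_k(x)\,\kappa_{\lambda\eta_k,\pi}\,e_k,
\end{equation}
so $Q=C_e^2q(\lambda)$ is admissible. If the eigenfunctions of $G$ in $L^2(\nu)$ are uniformly bounded, expanding $\kappa_{t,\pi}$ in them gives $q(\lambda)\lesssim h^{-1}$. If in addition $\rho_j\asymp j^{2\gamma}$, then $q(\lambda)\lesssim\lambda^{-1/(2\gamma)}$.

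\subsection{Convergence Rates and Asymptotic Normality}\label{sec:rates}
Let $V_n^2$ be the value of $\E\|\Delta_b\|_{L^2(\mu)}^2$ for a context of length $n$, and put
\begin{equation}\label{eq:Lambda}
\Lambda_n=\min\big\{V_n^2,\ s(V_n^2-V_{n+1}^2)^{1/2}\big\}.
\end{equation}
\emph{When Assumption \ref{A2} holds and $Q\ge C_e^2q(\lambda)$, we also include $s^2/n$ in this minimum.}

\begin{theorem}\label{thm:rate}
Under Assumption \ref{A1}, there is an event $\cE$ with
\[
\P(\cE^c)\le\min\Big\{8(Q+1)e^{-N/(20\bar NQ)},\ \frac{4Q^2}{N^2}\sum_bN_b^2\Big\}
\]
such that, for every $M_0\in\cM$,
\[
\E\big[\|\widehat M-M_0\|^2\one_\cE\big]\le18\Big\{V(M_0-M_*)+\lambda\|M_0\|_\cM^2+\frac QN\big(s^2+\bar N\max_b\Lambda_{n_b}\big)\Big\}.
\]
\end{theorem}

Theorem 2 of SHYL follows by taking $M_0=M_*$ and $Q=C_\varphi^2/h$. Indeed, they assume $a_h(\sum_bN_b^2)^{1/2}=o(Nh)$ for an entropy integral $a_h\ge\sqrt{\log2}$, which forces $\P(\cE^c)\to0$. Their bound has $V_{n_b}^2$ where ours has $\Lambda_{n_b}$.

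To see the gain, take a balanced design with $\|M_*\|_\cM=O(1)$, $Q\lesssim\lambda^{-1/(2\gamma)}$ and $\lambda=(BT)^{-2\gamma/(2\gamma+1)}$. Then $\|\widehat M-M_*\|^2=O_\P(\lambda)$ as soon as
\[
T=o\big(B^{2\gamma}/(\log B)^{2\gamma+1}\big),\qquad T\Lambda_n=O(1).
\]
For product kernels with $q(\lambda)\lesssim\lambda^{-1/(2\gamma)}$, the second condition holds whenever $T=O(n)$, for every prior and every $\beta$. Both parts of \eqref{eq:old} are therefore relaxed by polynomial factors. The second part is also relaxed for general kernels, at most context lengths. The differences in \eqref{eq:Lambda} telescope, so $\Lambda_n\le sV_{n_0}/\sqrt{\alpha n_0}$ for all but a fraction $\alpha$ of the integers $n\in[n_0,2n_0)$. If $V_n^2\lesssim n^{-2\beta/(2\beta+1)}$, this permits $T\asymp n^{(4\beta+1)/(4\beta+2)}$.

The next theorem gives a rate that does not involve $T$.

\begin{theorem}\label{thm:stein}
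Under Assumptions \ref{A1}--\ref{A3}, there is an event $\cE'$ of probability at least $1-8(q(\lambda)+1)e^{-B/(20q(\lambda))}$ such that, for every $M_0\in\cM$,
\[
\E\big[V(\widetilde M-M_0)\one_{\cE'}\big]\le C\Big\{V(M_0-M_*)+\lambda\|M_0\|_\cM^2+\frac{q(\lambda)\log B}{Bn}+\Big(\frac{\log n}{n}\Big)^{2\beta}\Big\}.
\]
Here $C$ depends only on $\RX$ and an upper bound for $s$.
\end{theorem}

We turn to the limit distribution of MI-KRR. For a prompt $w$, put $\varsigma^2(w)=\sum_j\varphi_j(w)^2/(1+\lambda\rho_j)^2$.

\begin{theorem}\label{thm:clt}
Consider a sequence of balanced designs with a fixed error distribution. Let Assumption \ref{A1} hold, let $M_*\in\cM$ with $\|M_*\|_\cM=O(1)$, and let $Q\log(2+Q)=o(B)$. Suppose that one of the following holds.
\begin{itemize}
\item[(a)] The prompt $w$ is nonrandom, $\sum_j\varphi_j(w)^2/(1+\lambda\rho_j)\lesssim Q\lesssim\varsigma^2(w)$, and
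\[
(P_\lambda M_*)(w)=o\big(\sqrt{Q/N}\big),\qquad Q\{V_n^2+T\Lambda_n+T\lambda\}\to0.
\]
\item[(b)] The prompt $w\sim\nu\otimes\mu$ comes from an independent task, $Q/\varsigma^2(w)=O_\P(1)$, and
\[
V(P_\lambda M_*)=o(Q/N),\qquad V_n^2+T\Lambda_n\to0.
\]
\end{itemize}
Then
\[
\frac{\sqrt N}{\sigma\varsigma(w)}\big(\widehat M(w)-M_*(w)\big)\overset d\to N(0,1).
\]
\end{theorem}

In a balanced design, the hypotheses of Theorem 3 of SHYL imply those of part (a) with $Q=C_\varphi^2/h$. At $h\asymp N^{-1/(2\gamma+1)}$ and $\lambda\asymp h^{2\gamma}$, their remainder condition is verified for $\gamma>(3+\sqrt5)/4$ and $T=o(B^{(4\gamma^2-6\gamma+1)/(8\gamma-1)})$. Its counterpart $QT\lambda\to0$ holds for every $\gamma>1/2$ when $T=o(B^{\gamma-1/2})$. For product kernels, $T=o(n)$ suffices for $T\Lambda_n\to0$ in part (b). Related results for independent observations are given by \citet{singh} and \citet{tuo}.

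\subsection{The Minimax Rate}\label{sec:minimax}
Fix $\RX$ as in Assumption \ref{A2}, $\sigma>0$, $\gamma\in(1/2,\beta]$ and a constant $C_0$. For a kernel $G$, let $\cF(G)$ be the set of priors $F$ such that:
\begin{itemize}
\item[(F1)] $\E\|f_1\|_{\cH_X}^2\le C_0$;
\item[(F2)] $q(\lambda)\le C_0\lambda^{-1/(2\gamma)}$ for all $\lambda>0$;
\item[(F3)] some $M_0\in\cM$ satisfies $\|M_0\|_\cM^2\le C_0$ and $V(M_0-M_*)\le n^{-\log n}$.
\end{itemize}
Condition (F3) places $M_*$ in a ball of $\cM$, up to an error smaller than every power of $n$. Define
\[
\mathfrak R(n,T,B)=\sup_{G:\ \sup_\pi G(\pi,\pi)\le C_0}\ \inf_{\overline M}\ \sup_{F\in\cF(G)}\E\,V(\overline M-M_*),
\]
where $\overline M$ ranges over all estimators, possibly randomized, based on all $B(n+T)$ observations.

\begin{theorem}\label{thm:minimax}
Let Assumptions \ref{A2} and \ref{A3} hold. Fix $\alpha_1\in(0,2\gamma)$ and $\alpha_2>0$, and suppose that
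\[
n\le B^{\alpha_1},\qquad B\le n^{\alpha_2}.
\]
Put $T_*=\min\{n,\max\{T,n/\log B\}\}$. For every sufficiently large $C_0$ there are $c,C>0$ such that the following hold for all large $n$, uniformly in $B$ and $T\ge0$.
\begin{itemize}
\item[(i)] $\mathfrak R(n,T,B)\ge c\,(BT_*)^{-2\gamma/(2\gamma+1)}$. For $T\ge n$ this remains true if $f_1,\ldots,f_B$ are revealed to the estimator.
\item[(ii)] $\mathfrak R(n,T,B)\le C\,(BT_*)^{-2\gamma/(2\gamma+1)}$, provided that $T\ge n/\log B$ or $\alpha_2<2\beta+\beta/\gamma-1$.
\end{itemize}
The upper bound is attained with $\lambda=(BT_*)^{-2\gamma/(2\gamma+1)}$ by $\widehat M$ if $T\ge n/\log B$ and by $\widetilde M$ otherwise, both truncated at $\pm C_0\sqrt{C_X}$.
\end{theorem}

In particular, the minimax rate is determined for every $T$ when $\alpha_1<2\gamma$ and $\alpha_2<2\beta$. On this range, $(BT)^{-2\gamma/(2\gamma+1)}$ is the minimax rate if and only if $n/\log B\lesssim T\lesssim n$. This window does not meet the range \eqref{eq:old}.

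The theorem has three limitations. First, the lower bound is a worst case over $G$, and our least favorable kernel depends on $(n,T,B)$. A particular kernel may allow a faster rate, although the upper bounds hold for every $G$. Second, the lower bound uses the tolerance in (F3). Third, we do not determine the minimax rate for non-product kernels, or when both $T<n/\log B$ and $B\ge n^{2\beta+\beta/\gamma-1}$.

\subsection{Example: A Perturbed Latent Gaussian Model}\label{sec:example}
In the least favorable model, each task has one of $m$ types, which can be read from the context. It also has one nearly Gaussian coefficient, which the context determines only partly. In the setting of Theorem \ref{thm:minimax}, let
\[
\delta=\frac{2\gamma-\alpha_1}{2\gamma+1},\qquad d=\lceil2\alpha_2+2\rceil,\qquad m_0=\big\lceil(BT_*)^{\frac1{(2\gamma+1)d}}\big\rceil,\qquad m=m_0^d,
\]
and, with $c_0=e^{-C_e^2}/32$,
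\[
\tau=\frac\sigma{\sqrt n},\qquad a=\sqrt{\frac{\delta n}{T_*}},\qquad\varrho=\sqrt{\frac{c_0m}B},\qquad\epsilon=\varrho e^{a^2/4},\qquad r=\tau a\varrho.
\]
For large $n$ these satisfy
\begin{equation}\label{eq:param}
\begin{gathered}
2\le m_0\le2n^{1/4},\qquad m\lesssim B^{1-\delta},\qquad\delta\le a^2\le\delta\log B,\\
\epsilon^2\lesssim B^{-\delta/2},\qquad r^2\asymp m^{-2\gamma}\asymp(BT_*)^{-2\gamma/(2\gamma+1)}.
\end{gathered}
\end{equation}
Let $\cU=\{1/m_0,2/m_0,\ldots,1\}^d$, and put $f^u=\sum_{j=1}^du_je_{j+1}$ for $u\in\cU$. For $\omega\in\{-1,1\}^\cU$, let $F_\omega$ be the law of
\[
f=f^U+\tau\xi e_1.
\]
Here $U$ is uniform on $\cU$ and, given $U=u$, the variable $\xi$ has density $\phi(\xi)(1+\epsilon\omega_u\sin a\xi)$, where $\phi$ is the standard normal density.

We next define several functions of $\pi\in\cP$. Let $\hu$ be the point of $\cU$ nearest to $(\int ye_{j+1}(x)\,d\pi)_{j\le d}$, with ties broken by a fixed rule. Put
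\[
v=\Big(1+\int e_1(x)^2d\pi\Big)^{-1},\qquad z_u=\frac v\tau\int\big(y-f^u(x)\big)e_1(x)\,d\pi,\qquad z=z_{\hu},\qquad\vartheta=\epsilon e^{-a^2v/2}.
\]
With $\cO=\{\pi:|v-\frac12|\le n^{-1/4},\ |z|\le(\log n)^2\}$, let
\[
\psi_1=\frac{v\,(\vartheta/\varrho)\cos az}{1-\vartheta^2\sin^2az}\,\one_\cO,\qquad\psi_0=z\one_\cO-a\varrho\vartheta\psi_1\sin az.
\]
Finally, writing primes for evaluation at $\pi'$, define
\begin{align*}
G(\pi,\pi')&=1+\hu^\top\hu'+\tau^2\psi_0\psi_0'+m^{1-2\gamma}\one\{\hu=\hu'\}\psi_1\psi_1',\\
M_\omega(\pi,\cdot)&=f^{\hu}+(\tau\psi_0+r\omega_{\hu}\psi_1)e_1.
\end{align*}

\begin{lemma}\label{lem:example}
For large $C_0$ and $n$, we have $\sup_\pi G(\pi,\pi)\le C_0$. Moreover, every $F_\omega$ belongs to $\cF(G)$, with $M_0=M_\omega$ in (F3).
\end{lemma}

The example explains the form of $T_*$. Reversing $\omega_u$ changes the density of a context of type $u$ by a relative amount of order $\varrho$. It moves the posterior mean by order $\tau a\varrho$, so a larger frequency $a$ makes estimation harder. Positivity of the prior requires $a^2\lesssim\log B$. The test data add little information as long as $a^2\lesssim\max\{1,n/T\}$.

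\section{Appendix: Proofs}\label{sec:proofs}
\subsection{Preliminary Lemmas}
\begin{lemma}\label{lem:conc}
Let $\Xi_1,\ldots,\Xi_B$ be independent positive semidefinite finite-rank operators on a Hilbert space, with $\|\Xi_b\|_\op\le\theta$ almost surely. Suppose that $\Sigma=\sum_b\E\Xi_b$ satisfies $\Sigma\preceq\id$ and $\tr\Sigma\le Q$. Then, for $0<t\le1$,
\[
\P\Big(\Big\|\sum_b\Xi_b-\Sigma\Big\|_\op>t\Big)\le8(Q+1)e^{-t^2/(5\theta)}.
\]
\end{lemma}
\begin{proof}
We use Theorem 7.7.1 of \citet{tropp}. It concerns independent centered symmetric matrices $A_b\preceq\theta\,\id$ with $\sum_b\E A_b^2\preceq S$. For $t\ge\|S\|_\op^{1/2}+\theta/3$, it states that
\[
\P\Big(\lambda_{\max}\Big(\sum_bA_b\Big)\ge t\Big)\le\frac{4\tr S}{\|S\|_\op}\exp\Big(-\frac{t^2/2}{\|S\|_\op+\theta t/3}\Big).
\]
Let $\Pi$ be a finite-rank orthogonal projection and $u$ a unit vector in its range. Take $A_b=\pm\Pi(\Xi_b-\E\Xi_b)\Pi$ and $S=\theta(\Pi\Sigma\Pi+u\otimes u)$, which is valid because $\Xi_b^2\preceq\theta\,\Xi_b$. Then $\theta\le\|S\|_\op\le2\theta$ and $\tr S\le\theta(Q+1)$. Letting $\Pi$ increase to $\id$ proves the claim for $t\ge\sqrt{2\theta}+\theta/3$. For smaller $t\le1$ we have $t^2/(5\theta)<1$, and the claimed bound exceeds one.
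\end{proof}

The next lemma controls the part of the error shared by the test observations of one task. Its second step is the variance-reduction argument known from correlation rounding \citep{barak}.

\begin{lemma}\label{lem:between}
Under Assumption \ref{A1}, $\Omega_b:=\E\|\int\Delta_b(x)K_{(\hpi^b,x)}d\mu(x)\|^2\le Q\Lambda_{n_b}$. If Assumption \ref{A2} also holds, then $\E\Delta_{bk}^2\le s^2/n_b$ for every $k$.
\end{lemma}
\begin{proof}
Write $n=n_b$. Let $\Gamma(x,x')=\E[\Delta_b(x)\Delta_b(x')\mid D^b]$, viewed also as an integral operator on $L^2(\mu)$. The kernel $\langle K_{(\hpi^b,x)},K_{(\hpi^b,x')}\rangle$ defines a positive operator of trace at most $Q$, and $\Omega_b$ is the expected trace of its product with $\Gamma$. Hence
\[
\Omega_b\le Q\,\E\|\Gamma\|_\op\le Q\,\E\tr\Gamma=QV_n^2.
\]

Next put $\bar s^2=\sigma^2+C_X\E[\|f_b\|_{\cH_X}^2\mid D^b]$, so that $\sigma^2+\Gamma(x,x)\le\bar s^2$ and $\E\bar s^2=s^2$. Given one further observation $(X,Y)$ from the task, estimate $f_b$ by $H_b+\bar s^{-2}\Gamma(\cdot,X)(Y-H_b(X))$. Conditionally on $D^b$, its mean squared $L^2(\mu)$ error is
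\[
\tr\Gamma-\frac{2\|\Gamma\|_{\rm HS}^2}{\bar s^2}+\frac1{\bar s^4}\int\|\Gamma(\cdot,x)\|_{L^2(\mu)}^2\big(\sigma^2+\Gamma(x,x)\big)d\mu(x)\le\tr\Gamma-\frac{\|\Gamma\|_{\rm HS}^2}{\bar s^2}.
\]
The expectation of the left side is at least $V_{n+1}^2$, by optimality of the posterior mean. The Cauchy--Schwarz inequality now gives
\[
(\E\|\Gamma\|_\op)^2\le s^2\,\E[\|\Gamma\|_{\rm HS}^2/\bar s^2]\le s^2(V_n^2-V_{n+1}^2).
\]

Finally, let Assumption \ref{A2} hold. Given $f_b$, the statistic $n^{-1}\sum_{i\le n}Y_i^be_k(X_i^b)$ is unbiased for $f_{bk}$. Its mean squared error is at most $n^{-1}\E[(Y_1^b)^2e_k(X_1^b)^2]\le s^2/n$. The posterior mean does at least as well, so $\E\Delta_{bk}^2\le s^2/n$. By \eqref{eq:Kprod},
\[
\Omega_b=\sum_k\E\big[\Delta_{bk}^2\|\kappa_{\lambda\eta_k,\hpi^b}\|_{\lambda\eta_k}^2\big]\le q(\lambda)s^2/n.
\]
Since $C_e\ge1$, this is at most $Qs^2/n$ when $Q\ge C_e^2q(\lambda)$.
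\end{proof}

The last lemma is an approximate Stein identity that requires no smoothness.

\begin{lemma}\label{lem:boas}
Let $Z\sim N(0,1)$ be independent of $J$, which is distributed as in \eqref{eq:J}. Let $\Psi$ be a measurable map from $\mathbb R$ to a Hilbert space, with $\|\Psi\|\le1$ almost everywhere. Then, for a universal constant $C$,
\[
\big\|\E\big[Z\Psi(Z)-L(-1)^J\Psi(Z+t_J)\big]\big\|^2\le Ce^{-L^2/2}.
\]
\end{lemma}
\begin{proof}
The expectation equals $\int\Psi(z)\Theta(z)dz$, where $\Theta(z)=z\phi(z)-L\,\E[(-1)^J\phi(z-t_J)]$. It therefore suffices to bound $\int|\Theta|$. Pairing $j$ with $-j-1$ gives
\[
L\,\E[(-1)^Je^{iyt_J}]=i\,w_L(y),\qquad w_L(y)=\frac{8L}{\pi^2}\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}\sin\frac{(2j+1)\pi y}{2L}.
\]
This is the Fourier series of the triangular wave of period $4L$. That wave is $1$-Lipschitz and equals $y$ on $[-L,L]$. The Fourier transform of $\Theta$ is $\widehat\Theta(y)=i(y-w_L(y))e^{-y^2/2}$. It is absolutely continuous, and almost everywhere
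\[
|\widehat\Theta(y)|+|\widehat\Theta'(y)|\le C(1+y^2)e^{-y^2/2}\one\{|y|>L\}.
\]
By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\Big(\int|\Theta|\Big)^2\le\pi\int(1+z^2)\Theta(z)^2dz=\frac12\int\big(|\widehat\Theta|^2+|\widehat\Theta'|^2\big)\le Ce^{-L^2/2}.\qedhere
\]
\end{proof}

\subsection{Proofs in Section \ref{sec:rates}}
\begin{proof}[Proof of Theorem \ref{thm:rate}]
We work in $(\cM,\langle\cdot,\cdot\rangle)$. Let $\Xi_b=N^{-1}\sum_iK_{W_{bi}}\otimes K_{W_{bi}}$ and $\hA=\sum_b\Xi_b+P_\lambda$. Then $\E\hA=\id$ and $\|\Xi_b\|_\op\le\|\Xi_b\|_{\rm HS}\le\tr\Xi_b\le N_bQ/N$. Let $\cE=\{\|\hA-\id\|_\op\le1/2\}$. Lemma \ref{lem:conc} with $\theta=\bar NQ/N$ gives the first bound on $\P(\cE^c)$. The second follows from Markov's inequality and $\E\|\hA-\id\|_{\rm HS}^2\le Q^2N^{-2}\sum_bN_b^2$.

The first-order condition for $\widehat M$ can be written as
\begin{equation}\label{eq:normal}
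\hA(\widehat M-M_0)=I_\varepsilon+I_\Delta+I_0-P_\lambda M_0.
\end{equation}
Here $I_\varepsilon$, $I_\Delta$ and $I_0$ are the sums $N^{-1}\sum_{b,i}y_{bi}K_{W_{bi}}$ with $y_{bi}$ equal to $\varepsilon^b_{n_b+i}$, $\Delta_b(X^b_{n_b+i})$ and $(M_*-M_0)(W_{bi})$, respectively.

The test errors are centered and independent of everything else. So $I_\varepsilon$ is uncorrelated with $I_\Delta$, and $\E\|I_\varepsilon\|^2\le\sigma^2Q/N$. The contributions of different tasks to $I_\Delta$ are independent, and they are centered because $\E[\Delta_b\mid D^b]=0$. Within task $b$ the terms are i.i.d.\ given $(f_b,D^b)$, so two distinct terms have expected inner product $\Omega_b$. By Lemma \ref{lem:between},
\begin{equation}\label{eq:IDelta}
\E\|I_\Delta\|^2\le\frac1{N^2}\sum_b\big(N_bQV_{n_b}^2+N_b^2\Omega_b\big)\le\frac QN\Big(\max_bV_{n_b}^2+\bar N\max_b\Lambda_{n_b}\Big).
\end{equation}
Note that $\sigma^2+V_n^2\le s^2$.

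On $\cE$ we have $N^{-1}\sum_{b,i}M(W_{bi})^2\le\langle M,\hA M\rangle\le\frac32\|M\|^2$ for every $M$. By duality, for all real $y_{bi}$,
\begin{equation}\label{eq:dual}
\Big\|\frac1N\sum_{b,i}y_{bi}K_{W_{bi}}\Big\|^2\le\frac3{2N}\sum_{b,i}y_{bi}^2.
\end{equation}
Thus $\E[\|I_0\|^2\one_\cE]\le\frac32V(M_0-M_*)$. Also $\|P_\lambda M_0\|^2\le\lambda\|M_0\|_\cM^2$, and $\|\hA^{-1}\|_\op\le2$ on $\cE$. Hence, on $\cE$,
\[
\|\widehat M-M_0\|^2\le12\big(\|I_\varepsilon+I_\Delta\|^2+\|I_0\|^2+\|P_\lambda M_0\|^2\big).
\]
Taking expectations proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stein}]
\emph{Step 1: the within-task fit.} Put $\theta_{bk}=\sum_{i\le n}(\bc_{bk})_if_b(X_i^b)$ and $f_b^>=\sum_{k>p}f_{bk}e_k$. We claim that
\begin{equation}\label{eq:quad}
\E\sum_{k\le p}(\theta_{bk}-f_{bk})^2+\E\|f_b^>\|_{L^2(\mu)}^2\lesssim(\log n/n)^{2\beta}.
\end{equation}
The second term is at most $\E\|f_b\|_{\cH_X}^2/\eta_{p+1}$, and $p+1\gtrsim n/\log n$. For the first term we may assume $p\ge1$. Apply Lemma \ref{lem:conc} to the $n$ rank-one summands of $n^{-1}\mathbf E_b^\top\mathbf E_b$, each of norm at most $C_e^2p/n$. It shows that $n^{-1}\mathbf E_b^\top\mathbf E_b\succeq\frac12\mathbf I$ outside an event of probability at most $16n^{-2\beta}$. That event is independent of $f_b$, and $\theta_{bk}=0$ on it, so it contributes at most $16s^2n^{-2\beta}$. Outside it,
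\[
(\theta_{bk}-f_{bk})_{k\le p}=(\mathbf E_b^\top\mathbf E_b)^{-1}\mathbf E_b^\top\big(f_b^>(X_i^b)\big)_{i\le n}.
\]
The squared length of this vector is at most $2n^{-1}\sum_if_b^>(X_i^b)^2$, whose mean is $2\E\|f_b^>\|^2_{L^2(\mu)}$. This proves \eqref{eq:quad}.

\emph{Step 2: the normal equations.} Write $M_0=\sum_kg_k^0e_k$. For each $k$, work in $\cG$ with the norm $\|\cdot\|_{(k)}=\|\cdot\|_{\lambda\eta_k}$, and put
\[
\kappa_{bk}=\kappa_{\lambda\eta_k,\hpi^b},\qquad\kappa'_{bk}=\kappa_{\lambda\eta_k,\hpi^{b,k}},\qquad\ell_k=\ell(\lambda\eta_k).
\]
Let $P_k$ represent the form $\lambda\eta_k\langle\cdot,\cdot\rangle_\cG$, and let $\hA_k=B^{-1}\sum_b\kappa_{bk}\otimes\kappa_{bk}+P_k$. The quantity
\[
\|\hA_k-\id\|_\op=\sup_{g\ne0}\frac{|B^{-1}\sum_bg(\hpi^b)^2-\int g^2d\nu|}{\|g\|_{(k)}^2}
\]
is nonincreasing in $k$. Let $\cE'$ be the event that it is at most $1/2$ for $k=1$, and hence for all $k$. Since $\ell_1\le q(\lambda)$, Lemma \ref{lem:conc} gives the stated probability.

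If $\bc_{bk}\neq0$, then $S_{bk}=\theta_{bk}+\sigma|\bc_{bk}|Z_{bk}$, where $Z_{bk}$ is the standardized component of the context errors along $\bc_{bk}$. Put
\[
\zeta_{bk}=\sigma|\bc_{bk}|\big(Z_{bk}\kappa_{bk}-L(-1)^{J_b}\kappa'_{bk}\big),\qquad y_{bk}=\theta_{bk}-f_{bk}+H_{bk}-g_k^0(\hpi^b),
\]
with $\zeta_{bk}=0$ if $\bc_{bk}=0$. The first-order condition for \eqref{eq:stein} is
\begin{equation}\label{eq:normal2}
\hA_k(\widetilde g_k-g_k^0)=\frac1B\sum_b\zeta_{bk}+\frac1B\sum_b\Delta_{bk}\kappa_{bk}+\frac1B\sum_by_{bk}\kappa_{bk}-P_kg_k^0.
\end{equation}

\emph{Step 3: the correction term.} Condition on $f_b$, on the context features, and on the component of the context errors orthogonal to $\bc_{bk}$. Then $Z_{bk}$ is standard normal and independent of $J_b$. Moreover, $\kappa_{bk}=\Psi(Z_{bk})$ and $\kappa_{bk}'=\Psi(Z_{bk}+t_{J_b})$ for the same map $\Psi$. We have $\|\kappa_{bk}\|_{(k)}^2\le\ell_k$ almost surely, and the normal density is positive. So by Fubini's theorem, for almost every value of the conditioning variables, $\|\Psi(z)\|_{(k)}^2\le\ell_k$ for Lebesgue-almost every $z$. In particular $\|\kappa'_{bk}\|^2_{(k)}\le\ell_k$ almost surely.

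Lemma \ref{lem:boas}, together with $|\bc_{bk}|^2\le2/n$ and $L^2=2\log B$, now gives
\[
\|\E\zeta_{bk}\|_{(k)}^2\lesssim\frac{\sigma^2\ell_k}{Bn},\qquad\E\|\zeta_{bk}\|_{(k)}^2\le\frac{4\sigma^2(1+L^2)\ell_k}n.
\]
The $\zeta_{bk}$ are i.i.d.\ over $b$. Therefore $\E\|B^{-1}\sum_b\zeta_{bk}\|_{(k)}^2\lesssim\sigma^2\ell_k\log B/(Bn)$.

\emph{Step 4: conclusion.} The terms $\Delta_{bk}\kappa_{bk}$ are i.i.d.\ over $b$ and centered. By Lemma \ref{lem:between}, their average has second moment at most $s^2\ell_k/(Bn)$. On $\cE'$, the third term of \eqref{eq:normal2} has squared norm at most $\frac3{2B}\sum_by_{bk}^2$, by the argument for \eqref{eq:dual}. The last term has squared norm at most $\lambda\eta_k\|g_k^0\|_\cG^2$. Since $\|\hA_k^{-1}\|_\op\le2$ on $\cE'$,
\[
\E\big[\|\widetilde g_k-g_k^0\|_{(k)}^2\one_{\cE'}\big]\lesssim\frac{\ell_k\log B}{Bn}+\E y_{1k}^2+\lambda\eta_k\|g_k^0\|_\cG^2,\qquad k\le p.
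\]
For $k>p$, Jensen's inequality gives $\int(g_k^0)^2d\nu\le2\E(H_{1k}-g_k^0(\hpi^1))^2+2\E f_{1k}^2$. Sum these bounds over $k$. The theorem follows from \eqref{eq:quad}, from $\sum_k\ell_k=q(\lambda)$, and from $\sum_k\E(H_{1k}-g_k^0(\hpi^1))^2=V(M_0-M_*)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
By Lemma \ref{lem:conc}, $\|\hA-\id\|_\op=o_\P(1)$. Taking $M_0=M_*$ in \eqref{eq:normal} gives
\[
\widehat M-M_*=\hA^{-1}I_\varepsilon+\mathrm{Rem}-P_\lambda M_*,\qquad\mathrm{Rem}=\hA^{-1}\{I_\Delta+(\hA-\id)P_\lambda M_*\}.
\]
By separability, $K_W\in\cM_1$ almost surely. So $\hA-\id$ maps $\cM$ into $\cM_1$, and both $\hA^{-1}I_\varepsilon$ and $\mathrm{Rem}$ lie in $\cM_1$. On $\cM_1$, evaluation at $w$ is represented by $K_w^1=\sum_j\varphi_j(w)\varphi_j/(1+\lambda\rho_j)$. In both cases $\|K_w^1\|^2\lesssim Q$ almost surely, and $V(K_w^1)=\varsigma^2(w)$.

Independence of the tasks and Jensen's inequality give $\E\|(\hA-\id)P_\lambda M_*\|^2\le QV(P_\lambda M_*)/B$. Together with \eqref{eq:IDelta}, this yields
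\[
\|\mathrm{Rem}\|^2=O_\P\Big(\frac QN\{V_n^2+T\Lambda_n+T\,V(P_\lambda M_*)\}\Big).
\]
In case (a), use $V(P_\lambda M_*)\le\lambda\|M_*\|_\cM^2$ and $\mathrm{Rem}(w)^2\lesssim Q\|\mathrm{Rem}\|^2$. In case (b), note that $TV(P_\lambda M_*)=o(Q/B)=o(1)$, and apply Markov's inequality to $w$ conditionally on the training data. In either case, $\mathrm{Rem}(w)$ and $(P_\lambda M_*)(w)$ are $o_\P(\sqrt{Q/N})$, and hence $o_\P(\varsigma(w)/\sqrt N)$.

The main term is $(\hA^{-1}I_\varepsilon)(w)=N^{-1}\sum_{b,i}\varepsilon^b_{n+i}\Phi(W_{bi})$, where $\Phi=\hA^{-1}K_w^1$. Since $\|\Phi-K_w^1\|=o_\P(\sqrt Q)$,
\[
\frac1N\sum_{b,i}\Phi(W_{bi})^2=V(\Phi)+\langle\Phi,(\hA-\id)\Phi\rangle=\varsigma^2(w)(1+o_\P(1)).
\]
Also $\max_{b,i}|\Phi(W_{bi})|=O_\P(Q)$. So the largest squared weight is a fraction $O_\P(Q/N)=o_\P(1)$ of the sum of squared weights. The test errors are i.i.d.\ with a fixed law and are independent of the weights. Lindeberg's theorem, applied conditionally on the weights along almost surely convergent subsequences, and Slutsky's lemma finish the proof.
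\end{proof}

\subsection{Proofs in Sections \ref{sec:minimax} and \ref{sec:example}}
Let $\P_0$ and $\E_0$ refer to the model of Section \ref{sec:example} with $\omega=0$, in which $\xi$ is standard normal and independent of $U$. For large $n$, the joint law of $(U,\xi)$ and the observations of one task under $F_\omega$ has density
\begin{equation}\label{eq:dens}
1+\epsilon\omega_U\sin a\xi\in[\tfrac12,\tfrac32]
\end{equation}
with respect to $\P_0$. Constants and $o(1)$ terms below are uniform in $B,T,u$ and $\omega$.

\begin{proof}[Proof of Lemma \ref{lem:example}]
\emph{Step 1: norms.} Condition (F1) is immediate from \eqref{eq:dens}. By \eqref{eq:param}, $a^2n^{-1/4}\to0$ and $a\varrho\to0$. Also $\vartheta/\varrho=e^{a^2(1/2-v)/2}$. Hence, uniformly on $\cO$,
\begin{equation}\label{eq:psi}
\psi_0=z+o(1),\qquad\psi_1=\tfrac12\cos az+o(1).
\end{equation}
It follows that $G$ is bounded by a constant. Every $g\in\cG$ has a representation
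\begin{equation}\label{eq:rep}
g=y_1+\mathbf y_2^\top\hu+y_3\psi_0+\sum_{u\in\cU}y_{4,u}\one\{\hu=u\}\psi_1,
\end{equation}
and $\|g\|_\cG^2$ is the minimum of $y_1^2+|\mathbf y_2|^2+y_3^2/\tau^2+m^{2\gamma-1}|\mathbf y_4|^2$ over such representations. Therefore
\[
\|M_\omega\|_\cM^2\le\sum_{j=1}^d\eta_{j+1}+\eta_1(1+r^2m^{2\gamma})\lesssim1.
\]

\emph{Step 2: the posterior mean.} Under $\P_0$, completing the square shows that $\xi$ is $N(z_U,v)$ given $U$ and the context $D$. Also $z_U$ is $N(0,1-v)$ given $U$ and the features. Consequently,
\begin{equation}\label{eq:sin}
\epsilon\,\E_0[\sin a\xi\mid U,D]=\vartheta\sin az_U,\qquad\epsilon\,\E_0[(\xi-z_U)\sin a\xi\mid U,D]=av\vartheta\cos az_U.
\end{equation}
By Bayes' formula, under $F_\omega$,
\[
\E[\xi\mid U,D]=z_U+\frac{\omega_Uav\vartheta\cos az_U}{1+\omega_U\vartheta\sin az_U}=z_U+\frac{av\vartheta\cos az_U}{1-\vartheta^2\sin^2az_U}(\omega_U-\vartheta\sin az_U).
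\]
Thus $M_\omega(\hpi,\cdot)=\E[f\mid U,D]$ on the event $\{\hu=U,\ \hpi\in\cO\}$.

We bound the probability that this event fails. Given $(U,\xi)$ with $|\xi|\le\sqrt n$, the function $f$ is bounded by a constant. The variables $Y_ie_{j+1}(X_i)$ are then i.i.d.\ and uniformly sub-Gaussian, with mean $U_j$. We have $\hu=U$ unless one of these $d$ averages deviates from its mean by at least $1/(2m_0)\ge n^{-1/4}/4$. Moreover $|v-\frac12|\le\frac12|\int e_1^2d\hpi-1|$. Hoeffding's inequality therefore gives
\begin{equation}\label{eq:tails}
\P_0(\hu\ne u\mid U=u)+\P_0\big(|v-\tfrac12|>n^{-1/4}\big)\lesssim e^{-c\sqrt n}.
\end{equation}
In addition, $\P_0(|z_U|>(\log n)^2)\le2e^{-(\log n)^4/2}$.

Now $M_*(\hpi,\cdot)$ is the conditional mean of $\E[f\mid U,D]$ given $D$. The $L^2(\mu)$ norms of $M_\omega(\hpi,\cdot)$ and $\E[f\mid U,D]$ have bounded fourth moments. By Jensen's inequality, the Cauchy--Schwarz inequality and \eqref{eq:dens},
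\[
V(M_\omega-M_*)\le\E\big\|M_\omega(\hpi,\cdot)-\E[f\mid U,D]\big\|_{L^2(\mu)}^2\lesssim e^{-(\log n)^4/4}.
\]
This proves (F3).

\emph{Step 3: nondegeneracy.} We claim that, for all $u\in\cU$ and $\mathbf x\in\mathbb R^3$,
\begin{equation}\label{eq:gram}
\E_0\big[(x_1+x_2\psi_0+x_3\psi_1)^2\one\{\hu=u\}\big]\gtrsim|\mathbf x|^2/m.
\end{equation}
Condition on $U=u$, which has probability $1/m$, and restrict to the event
\[
\{\hu=u,\ |z_u|\le1,\ |v-\tfrac12|\le n^{-1/4}\}.
\]
By \eqref{eq:psi}, we may replace $(\psi_0,\psi_1)$ there by $(z_u,\frac12\cos az_u)$, at a cost of $o(1)|\mathbf x|^2$. By \eqref{eq:tails}, we may then drop the requirement $\hu=u$ at the same cost. When $|v-\frac12|\le n^{-1/4}$, the conditional density of $z_u$ is bounded below on $[-1,1]$. So the conditional expectation is at least
\[
c\int_{-1}^1\big(x_1+x_2t+\tfrac12x_3\cos at\big)^2dt-o(1)|\mathbf x|^2.
\]
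On $[-1,1]$, the function $t$ is orthogonal to $1$ and to $\cos at$. The variance of $\cos at$ under the uniform law is positive and continuous in $a>0$, and tends to $1/2$ as $a\to\infty$. It is therefore bounded below for $a\ge\sqrt\delta$. Hence the integral is at least a constant times $|\mathbf x|^2$, which proves \eqref{eq:gram}.

\emph{Step 4: condition (F2).} Take the minimal representation \eqref{eq:rep} of $g$. By \eqref{eq:dens} and \eqref{eq:gram}, under $F_\omega$,
\[
\int g^2d\nu\gtrsim\frac1m\sum_{u\in\cU}\big\{(y_1+\mathbf y_2^\top u)^2+y_3^2+y_{4,u}^2\big\}\gtrsim y_1^2+|\mathbf y_2|^2+y_3^2+\frac{|\mathbf y_4|^2}m.
\]
The last step uses that the coordinates of $U$ are independent, lie in $[0,1]$, and have variance at least $1/16$. It follows that
\[
\|g\|_t^2\gtrsim(1+t)(y_1^2+|\mathbf y_2|^2)+(1+nt)y_3^2+\frac{1+m^{2\gamma}t}m|\mathbf y_4|^2.
\]
On the other hand, $|g(\pi)|\lesssim|y_1|+|\mathbf y_2|+(\log n)^2|y_3|+|\mathbf y_4|$ for every $\pi$. By the Cauchy--Schwarz inequality,
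\[
\ell(t)\lesssim\frac1{1+t}+\frac{(\log n)^4}{1+nt}+\frac m{1+m^{2\gamma}t}.
\]
Since $\eta_k\gtrsim k^{2\gamma}$, comparison with an integral gives $\sum_k(1+x\eta_k)^{-1}\lesssim x^{-1/(2\gamma)}$ for all $x>0$. Thus
\[
q(\lambda)\lesssim\lambda^{-1/(2\gamma)}\big\{2+(\log n)^4n^{-1/(2\gamma)}\big\}\lesssim\lambda^{-1/(2\gamma)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
\emph{Part (i).} By Lemma \ref{lem:example}, it suffices to bound the average risk over the priors $F_\omega$ from below. We reveal the type $U$ of each training task, which can only help the estimator.

Under $\P_0$, given $U$ and all $n+T$ observations of a task, $\xi$ is normal with some mean $\bar z$ and with variance
\[
\bar v=\Big(1+n^{-1}\sum_{i\le n+T}e_1(X_i)^2\Big)^{-1}.
\]
As in \eqref{eq:sin}, the law of $U$ and these observations under $F_\omega$ has density $1+\epsilon\omega_Ue^{-a^2\bar v/2}\sin a\bar z$ with respect to $\P_0$. If $\omega$ and $\omega'$ differ in one coordinate, the $\chi^2$ divergence between the two laws of one task is therefore at most
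\[
\frac{8\epsilon^2}m\,\E e^{-a^2\bar v}=\frac{8c_0}B\,\E e^{a^2(1/2-\bar v)}.
\]

We claim that the last expectation is at most $2e^{C_e^2}$. If $T\ge n$, then $a^2=\delta<1$ and the claim is clear. This case also covers revealed $f_b$, for which $\bar v=0$ and $\bar z=\xi$. If $T<n$, then $T\le T_*$ and so $a^2T/n\le1$. Since $\bar v\ge v-C_e^2T/n$, \eqref{eq:param} and \eqref{eq:tails} give
\[
\E e^{a^2(1/2-\bar v)}\le e^{C_e^2}\big\{e^{a^2n^{-1/4}}+O(B^{1/2}e^{-c\sqrt n})\big\}\le2e^{C_e^2}.
\]
Kullback--Leibler divergence is bounded by $\chi^2$ divergence and adds over tasks. For the whole sample it is thus at most $16c_0e^{C_e^2}=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

We conclude with Assouad's argument. Let $V^0$ be the form $V$ computed under $\P_0$. Write $M_\omega=M^\circ+\sum_u\omega_u\Upsilon_u$, where $\Upsilon_u=r\one\{\hu=u\}\psi_1e_1$ and $M^\circ$ does not depend on $\omega$. The $\Upsilon_u$ have disjoint supports, and $V^0(\Upsilon_u)\gtrsim r^2/m$ by \eqref{eq:gram}. Given an estimator $\overline M$ of finite risk, let $\widehat\omega_u\in\{-1,1\}$ be the sign of $V^0(\overline M-M^\circ,\Upsilon_u)$. Under $F_\omega$, by (F3), \eqref{eq:dens} and Bessel's inequality,
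\begin{align*}
V(\overline M-M_*)&\ge\tfrac12V(\overline M-M_\omega)-n^{-\log n}\ge\tfrac14V^0(\overline M-M_\omega)-n^{-\log n}\\
&\ge\tfrac14\sum_uV^0(\Upsilon_u)\one\{\widehat\omega_u\ne\omega_u\}-n^{-\log n}.
\end{align*}
By the total variation bound, the average over $\omega$ of $\P(\widehat\omega_u\ne\omega_u)$ is at least $1/4$ for each $u$. So the average risk is at least $cr^2-n^{-\log n}$. Part (i) follows from \eqref{eq:param}, because $r^2\gtrsim n^{-\alpha_2-1}$.

\emph{Part (ii).} Fix $G$ and $F\in\cF(G)$, and let $M_0$ be as in (F3). For the stated $\lambda$, condition (F2) gives
\[
q(\lambda)\le C_0(BT_*)^{1/(2\gamma+1)}\le C_0B^{1-\delta},\qquad\frac{q(\lambda)}{BT_*}\le C_0\lambda.
\]
With $Q=C_e^2q(\lambda)$, the events in Theorems \ref{thm:rate} and \ref{thm:stein} therefore fail with probability $O(Be^{-cB^\delta})=o(\lambda)$.

If $T\ge n/\log B$, then $T_*=\min\{n,T\}$. The variance term in Theorem \ref{thm:rate} is at most $s^2QB^{-1}(T^{-1}+n^{-1})\lesssim\lambda$. If $T<n/\log B$, then $T_*=n/\log B$, and the variance term in Theorem \ref{thm:stein} is $q(\lambda)/(BT_*)\lesssim\lambda$. In this case the condition on $\alpha_2$ is equivalent to $2\gamma(\alpha_2+1)/(2\gamma+1)<2\beta$, so $(\log n/n)^{2\beta}=o(\lambda)$. In both cases $V(M_0-M_*)+\lambda\|M_0\|_\cM^2\lesssim\lambda$.

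Finally, $|M_0|\le C_0\sqrt{C_X}$ everywhere. Truncation at this level does not increase the pointwise distance to $M_0$, and it bounds that distance on the exceptional event. Hence the truncated estimator $\overline M$ satisfies $\E V(\overline M-M_0)\lesssim\lambda$. By (F3), $\E V(\overline M-M_*)\lesssim\lambda$.
\end{proof}

\end{document}
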